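# A Rate–Distortion Theorem for Boolean Task Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that composes skills logically can obtain $2^{2^K}$ tasks from $K$ base tasks. The known exact method stores a value for each of the $2^K$ ways in which a goal can satisfy the base tasks, while cheaper methods only approximate conjunction. We determine how much memory composition needs in deterministic environments. Suppose that the agent may get a fraction $\delta$ of the base tasks wrong. We prove that the smallest adequate value function, over any commutative semigroup of values, has $2^{K(1-H(\delta/2))}$ bits per state–action pair up to a polynomial factor, where $H$ is the binary entropy. We also characterise the cost of exact composition for every family of tasks, and find that exclusive-or needs only $K+1$ entries. Finally, we show that arbitrary function approximators need exponential size for every $\delta<1$, although two stored plans per state suffice when $\delta\ge 2/3$.

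## 1 Introduction

A long-lived reinforcement learning (RL) agent will face more tasks than it can learn separately. *Composition* addresses this by building new behaviour from value functions that are already available (Todorov, 2009). For goal-reaching tasks with deterministic dynamics, disjunction is cheap: the agent takes a maximum of value functions (van Niekerk et al., 2019). Conjunction is harder, and has usually been approximated by averaging (Haarnoja et al., 2018; Hunt et al., 2019).

Nangue Tasse et al. (2020) made all Boolean operators exact by using *extended* value functions, which have one entry per goal. From $K$ base tasks their agent solves $2^{2^K}$ tasks. However, these tasks are distinct only if there are at least $2^K$ goals, so each extended value function is exponentially large. It has since been shown that the entries for individual goals do all the work, and that the base tasks need not be learned at all (Nangue Tasse et al., 2022; Terrés-Caballero & van Hoof, 2026).

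This leaves open whether logical composition can scale with the number of base tasks. A better representation might support conjunction compactly, particularly if the agent only has to satisfy most of the conjuncts. We answer this question with the following contributions:

1. *Exact composition:* For any family of tasks, one combinatorial parameter determines the memory required, up to the cost of storing one entry. It follows that a set of connectives is cheap exactly when all of them are disjunctions or all of them are affine.

2. *A rate–distortion theorem:* If a fraction $\delta$ of the base tasks may be wrong, the optimal size of a value function has exponent exactly $1-H(\delta/2)$. This is our main result. Its proof rests on a new extension of the entropy form of Kleitman's diameter theorem.

3. *Arbitrary approximators:* The exponent remains positive for every $\delta<1$ when the agent may store anything at all at each state, and may switch between options. No such agent of subexponential size can guarantee even one percent of a feasible conjunction.

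The usual counting argument cannot give the last two results. It uses a code of relative distance greater than $\delta$, and such codes have bounded size once $\delta>1/2$. The additional cost comes from the need for neighbouring states to agree about which goals are worth remembering.

## 2 Preliminaries

We use the deterministic setting of Nangue Tasse et al. (2020), with integer costs so that memory can be counted in bits.

**Assumption 1.** An *environment* has a finite state space $\mathcal S$, a set $\mathcal G\subseteq\mathcal S$ of absorbing goals, and a finite nonempty set of actions at each other state. Action $a$ moves the agent from $s$ to $\rho(s,a)$ with reward $-c(s,a)$. The costs $c(s,a)$ are nonnegative integers shared by all tasks, and every cycle outside $\mathcal G$ has positive cost. Each of the base tasks $M_1,\dots,M_K$ gives terminal reward $r_{\mathcal U}$ at its desired goals and $r_\varnothing$ at the others.

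The *label* $\ell(g)\in\mathcal L=\{0,1\}^K$ records which base tasks desire the goal $g$. A Boolean expression in the base tasks is identified with its set $\varphi\subseteq\mathcal L$ of satisfying labels, which we call a *task*. A singleton task is a conjunction in which each base task appears, possibly negated. A *language* $\mathcal F$ is a set of tasks.

Let $D(s,\varphi)$ be the least cost of reaching from $s$ a goal with label in $\varphi$. We fix an integer cost ceiling $C\ge0$, and call $\varphi$ *feasible* at $s$ if $D(s,\varphi)\le C$.

**Definition 1.** An episode from $s$ *solves $\varphi$ within $d$* if it costs at most $D(s,\varphi)$ and ends at a goal whose label has Hamming distance at most $d$ from some member of $\varphi$.

For feasible tasks with $r_{\mathcal U}-r_\varnothing>C$, solving within $0$ is the same as acting optimally. For a conjunction, $d$ is the number of conjuncts that may be violated. We write $\log$ for the logarithm to base 2.

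## 3 Value Algebras for Boolean Tasks

In this section we define a general class of value functions and use it to find the cost of exact composition. Complete proofs of all results follow the references, in the supplementary material.

### 3.1 Value Algebras

Dynamic programming needs a way to account for a step and a way to combine alternatives. We require only that the combination be independent of how the alternatives are ordered or grouped.

**Definition 2.** A *value algebra* consists of a set $\mathbb V$, an associative and commutative operation $\oplus$ on $\mathbb V$, a map $\iota:\mathcal L\to\mathbb V$, and maps $\tau_c:\mathbb V\to\mathbb V$ for $c\ge0$, with $\tau_0$ the identity. Its *size* is $\log|\mathbb V|$. Its value functions satisfy
$$V(g)=\iota(\ell(g)),\qquad Q(s,a)=\tau_{c(s,a)}\big(V(\rho(s,a))\big),\qquad V(s)=\bigoplus_a Q(s,a).$$

These equations determine $Q$ in every acyclic environment. A *library* of ordinary optimal value functions is an example, with $\oplus$ the coordinatewise minimum of costs. The extended value function, with goals of equal label merged, amounts to the library of all singleton tasks. Other examples are lists of the nearest labels, Pareto fronts, Bloom filters and linear sketches.

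**Definition 3.** A value algebra is *$d$-accurate for $\mathcal F$* if some agent, in every acyclic environment and from every state, solves every feasible task in $\mathcal F$ within $d$ with probability greater than $1/2$. The agent sees the task and the $Q$-values of the states it visits. It may use unlimited memory, computation and randomness.

Restricting attention to acyclic environments only strengthens our lower bounds. The value algebras we construct also work with cycles, and their agents are greedy.

**Lemma 1.** *Let a value algebra be $d$-accurate for $\mathcal F$, and let $s,s'$ be states of acyclic environments with $V(s)=V(s')$. If $\varphi\in\mathcal F$ is feasible at $s$, then a goal with label within distance $d$ of $\varphi$ is reachable from $s'$ at cost at most $D(s,\varphi)$.*

### 3.2 Pruned Value Functions

A state need not remember a goal if every task that accepts it also accepts a nearer one. The following parameter bounds the number of goals that remain.

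**Definition 4.** A *ladder* in $\mathcal F$ is a sequence $(\varphi_1,w_1),\dots,(\varphi_h,w_h)$ with $w_i\in\varphi_i\in\mathcal F$ and $w_j\notin\varphi_i$ for all $j<i$. The *height* of $\mathcal F$ is the greatest length of a ladder.

**Theorem 1.** *Let $\mathcal F$ have height $h$.*

*(i) There is a value algebra, $0$-accurate for $\mathcal F$, in which each value is represented by at most $h$ pairs of a label and a cost. Its size is at most $h\,(K+\log(C+2))$.*

*(ii) If $C\ge h$, every value algebra that is $0$-accurate for $\mathcal F$ has size at least $h-1$.*

The backup in (i) merges the lists of the successor states and prunes the result. It performs the ordinary Bellman backup for every task in $\mathcal F$ at once.

### 3.3 Between Connectives and Memory

**Corollary 1.** *(i) The language of all unions of sets $\{w:p(w)=1\}$, where $p$ ranges over polynomials of degree at most $k$ over $\mathbb F_2$, has height at most $\sum_{j\le k}\binom Kj$.*

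*(ii) Let $K\ge3$, and let $\mathcal F$ be generated from the base tasks by a set of Boolean connectives. If every connective is a constant or a disjunction of some of its arguments, or if every connective is affine over $\mathbb F_2$, then $\mathcal F$ has height at most $K+1$. Otherwise its height is at least $2^{K-2}$.*

Thus all tasks built from exclusive-or and negation can be solved optimally from $K+1$ entries per state–action pair. This saving depends on letting different states keep different goals.

**Proposition 1.** *Consider a library of ordinary value functions whose terminal rewards are arbitrary real functions of the label. If it is $0$-accurate for the affine tasks, then it has at least $(2^K-1)/K$ members.*

Value algebras can therefore be exponentially smaller than libraries. A lower bound for libraries alone would not settle the cost of conjunction.

## 4 Zero-shot Transfer Through Approximate Composition

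We now allow errors. For an integer $0\le d\le K$, put $\delta=d/K$ and
$$\Lambda(K,d)=2^{K(1-H(\delta/2))}.$$

**Theorem 2.** *(i) Every value algebra that is $d$-accurate for the singleton tasks has size at least $\Lambda(K,d)/2-1$.*

*(ii) Some library of at most $10K^3\Lambda(K,d)$ ordinary value functions is $d$-accurate for all $2^{2^K}$ tasks. Its size is at most $10K^3\Lambda(K,d)\log(C+2)$.*

The resulting exponents are as follows.

| Fraction of conjuncts guaranteed | 100% | 90% | 50% | 10% |
|---|---|---|---|---|
| Size, with exponent rounded | $2^{K}$ | $2^{0.714K}$ | $2^{0.189K}$ | $2^{0.007K}$ |

The library in (ii) groups the labels into cells of diameter at most $d$, learns one value function per cell, and composes by disjunction. By (i), no value algebra improves on this by more than a polynomial factor. The lower bound uses two actions per state and zero costs, so it is unaffected by allowing longer paths.

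The proof of (i) asks, for each target $y$, which labels $w$ can be hidden among labels far from $y$. The pairs $(y,w)$ for which this is impossible form a relation. If the algebra is small, this relation has no large *induced matching*: a set of related pairs $(y_i,w_i)$ such that $y_i$ and $w_j$ are unrelated whenever $i\ne j$. The following lemma then completes the argument.

**Lemma 2.** *Let $R\subseteq\mathcal L\times\mathcal L$ contain every pair $(y,y)$ and no pair at distance greater than $d$. Then $R$ has an induced matching of size at least $\Lambda(K,d)/2$.*

For an equivalence relation, Lemma 2 follows from the theorem of Kleitman (1966), which implies that a set of diameter $d$ has at most $2^{KH(\delta/2)}$ points. The lemma needs neither symmetry nor transitivity.

## 5 Composition with Arbitrary Function Approximation

A learned network need not satisfy any Bellman equation exactly, and a hierarchical agent may commit to an option (Sutton et al., 1999). We therefore also consider a model with no algebraic structure.

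**Definition 5.** A *controller of capacity $m$* has $m$ internal modes, one of which is initial, and is supplied with a table $\theta:\mathcal S\to\{0,1\}^m$. At each step it draws an action and a new mode from a distribution that depends arbitrarily on the task, the current state $s$, the entry $\theta(s)$ and the current mode.

The table may be computed with full knowledge of the environment. It can hold soft values, successor features (Barreto et al., 2017) or option policies at finite precision. It can also hold the weights of a task-conditioned network (Schaul et al., 2015), copied into every entry.

**Theorem 3.** *For every $0\le\delta<1$ there is an $\varepsilon>0$ such that the following holds for all large $K$ and all $C\ge2K$. For every controller of capacity at most $2^{\varepsilon K}$, there is an environment with two actions, unit costs and episodes of at most $2K$ steps in which, whatever the table, some feasible singleton task is solved within $\delta K$ from some state with probability at most $2^{-\varepsilon K}$.*

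In this environment the controller repeatedly loses track of the goal it is heading for and must accept a similar one. The substitutions are arranged so that their errors accumulate until almost every conjunct is reversed. An agent that carries a whole plan avoids this.

**Proposition 2.** *Let $\delta>1/2$. In any environment one can store at each state at most $2\delta/(2\delta-1)$ action sequences, with their final labels, so that every feasible task is solved within $\delta K$ by executing the first sequence whose label is close enough. For $\delta\ge2/3$, two sequences suffice.*

In the environments of Theorem 3, this takes $O(K)$ bits per state and $O(K)$ bits of working memory. Reducing the working memory to $\varepsilon K$ bits forces the table entries to become exponentially long.

## 6 Related Work

Todorov (2009) composed solutions of linearly solvable problems, and van Niekerk et al. (2019) obtained exact disjunction in standard RL. Haarnoja et al. (2018), Hunt et al. (2019) and Adamczyk et al. (2023) bound or correct the errors of particular composition rules. Nangue Tasse et al. (2020) introduced the Boolean task algebra, and observed that the ordinary value functions of two tasks do not determine their conjunction. Skill machines take truth assignments as goals (Nangue Tasse et al., 2024), as we do. Terrés-Caballero & van Hoof (2026) show that two extended value functions suffice, each still indexed by every goal. They also give a stochastic example in which each goal set has a different optimal action. Our bounds concern deterministic dynamics and allow the logic itself to be approximated.

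Several of our tools come from other areas. Value algebras are a variant of algebraic path problems (Carré, 1971) and are related to mergeable summaries (Agarwal et al., 2013). The pruning in Theorem 1 and the rank bound in Corollary 1 apply the method of representative sets (Bodlaender et al., 2015; Fomin et al., 2016). Theorem 2(ii) uses a standard random covering code, and Proposition 2 uses the counting argument of Plotkin (1960). Huang et al. (2020) give an algebraic proof and other extensions of Kleitman's theorem. The construction for Theorem 3 imitates a counter-current heat exchanger, a phenomenon that Komisarski (2017) relates to products of conditional expectations.

## 7 Conclusion

We have determined the memory that a value function needs for Boolean composition, both exactly and at every level of tolerated error. Disjunction and exclusive-or are cheap. Conjunction requires exponential size even to approximate, and merging similar goals is essentially the best compression available.

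Our lower bounds concern worst-case environments with irreversible choices. They show that a scalable method for conjunction must use further structure in the environment, plan at test time, or retain a plan while acting. For general controllers we have proved only that the exponent is positive, and our constant is very small. Its exact value remains open.

## Broader Impact

This work is theoretical. It shows that competence at individual requirements does not certify that a compact composed policy meets their conjunction. This matters when some of the requirements concern safety.

## References

Adamczyk, J., Makarenko, V., Arriojas, A., Tiomkin, S., and Kulkarni, R. Bounding the optimal value function in compositional reinforcement learning. *UAI*, 2023.

Agarwal, P., Cormode, G., Huang, Z., Phillips, J., Wei, Z., and Yi, K. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

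Barreto, A., Dabney, W., Munos, R., Hunt, J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

Bodlaender, H., Cygan, M., Kratsch, S., and Nederlof, J. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243, 2015.

Carré, B. An algebra for network routing problems. *Journal of the Institute of Mathematics and its Applications*, 7, 1971.

Fomin, F., Lokshtanov, D., Panolan, F., and Saurabh, S. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4), 2016.

Haarnoja, T., Pong, V., Zhou, A., Dalal, M., Abbeel, P., and Levine, S. Composable deep reinforcement learning for robotic manipulation. *ICRA*, 2018.

Huang, H., Klurman, O., and Pohoata, C. On subsets of the hypercube with prescribed Hamming distances. *Journal of Combinatorial Theory, Series A*, 171, 2020.

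Hunt, J., Barreto, A., Lillicrap, T., and Heess, N. Composing entropic policies using divergence correction. *ICML*, 2019.

Kleitman, D. On a combinatorial conjecture of Erdős. *Journal of Combinatorial Theory*, 1, 1966.

Komisarski, A. Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics. *Journal of Functional Analysis*, 273, 2017.

Nangue Tasse, G., James, S., and Rosman, B. A Boolean task algebra for reinforcement learning. *NeurIPS*, 2020.

Nangue Tasse, G., James, S., and Rosman, B. Generalisation in lifelong reinforcement learning through logical composition. *ICLR*, 2022.

Nangue Tasse, G., Jarvis, D., James, S., and Rosman, B. Skill machines: Temporal logic skill composition in reinforcement learning. *ICLR*, 2024.

Plotkin, M. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6, 1960.

Post, E. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

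Schaul, T., Horgan, D., Gregor, K., and Silver, D. Universal value function approximators. *ICML*, 2015.

Sutton, R., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.

Terrés-Caballero, E. and van Hoof, H. A goal-set characterization of task composition in the Boolean task algebra. arXiv:2606.04053, 2026.

Todorov, E. Compositionality of optimal control laws. *NeurIPS*, 2009.

van Niekerk, B., James, S., Earle, A., and Rosman, B. Composing value functions in reinforcement learning. *ICML*, 2019.

---

# Supplementary Material

## A Proofs of Properties of Value Algebras

**Proof of Lemma 1.** Suppose that no such goal is reachable from $s'$. Take the disjoint union of the two environments, and add a start state with two zero-cost actions leading to $s$ and $s'$. Form a second environment by exchanging these actions.

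The agent sees the same $Q$-values at the start of both, so in one of them it moves to $s'$ with probability at least $1/2$. The task is feasible at the start, with optimal cost at most $D(s,\varphi)$, and cannot be solved within $d$ after that move. This contradicts $d$-accuracy. ∎

For a finite nonempty multiset $P$ of labels, write $[P]=\bigoplus_{w\in P}\iota(w)$. This is the value at the root of a binary tree of zero-cost steps whose leaves are goals with the labels in $P$.

We say that $Z\subseteq\mathcal L$ *masks* a label $w$ if $[P]=[P']$ for some such multisets, where $P$ contains $w$ and every element of $P'$ lies in $Z$.

**Lemma 3.** *In a value algebra of finite size $m$:*

*(i) every set masks its own members;*

*(ii) if $W$ masks $y$ and $Z$ masks every member of $W$, then $Z$ masks $y$;*

*(iii) if $|W|>m+1$, then some $w\in W$ is masked by $W\setminus\{w\}$.*

*Proof.*

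**(i):** Take $P=P'=\{w\}$.

**(ii):** Let $y\in P$ and $[P]=[\{w_1,\dots,w_k\}]$, where the $w_i\in W$ may repeat. For each $i$ there are a possibly empty multiset $P_i$ and a nonempty multiset $P_i'$ from $Z$ with $[\{w_i\}+P_i]=[P_i']$. Here $+$ is the sum of multisets. By associativity and commutativity,
$$\Big[P+\sum_iP_i\Big]=\Big[\sum_i(\{w_i\}+P_i)\Big]=\Big[\sum_iP_i'\Big].$$
The first multiset contains $y$, and the last is drawn from $Z$.

**(iii):** The set $W$ has $2^{|W|}-1>|\mathbb V|$ nonempty subsets, so two distinct ones have equal values. Name them $P$ and $P'$ so that $P\setminus P'$ is nonempty, and take $w\in P\setminus P'$. ∎

## B Proofs for Exact Composition

**Proof of Theorem 1.**

**(i):** For $P\subseteq\mathcal L\times\{0,\dots,C\}$, define a function on $\mathcal F$ by
$$v_P(\varphi)=\min\{c:(w,c)\in P,\ w\in\varphi\},\qquad \min\varnothing=\infty.$$
Let $\mathbb V$ be the set of these functions, let $\oplus$ be the pointwise minimum, and let $\iota(w)=v_{\{(w,0)\}}$. Let $\tau_c$ add $c$ and replace results above $C$ by $\infty$. The set $\mathbb V$ is closed under these operations.

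For each $\varphi$, the equations of Definition 2 are the ordinary Bellman equations, truncated at $C$. Hence $V(s)(\varphi)=D(s,\varphi)$ for feasible tasks. An agent that minimises $Q(s,a)(\varphi)$ follows a cheapest path, and it terminates because there are no zero-cost cycles.

To prune $P$, scan it in order of nondecreasing cost. Keep $(w,c)$ exactly when some task in $\mathcal F$ contains $w$ and none of the labels kept so far. The kept labels and their witnessing tasks form a ladder, so at most $h$ pairs remain. For each $\varphi$, the first scanned pair with label in $\varphi$ is kept, so $v_P$ is unchanged. Therefore
$$|\mathbb V|\le\big(2^K(C+1)+1\big)^h\le\big(2^K(C+2)\big)^h.$$

**(ii):** Take a ladder of length $h$. For each nonempty $I\subseteq\{1,\dots,h\}$, let $s_I$ be the root of a tree that has, for each $i\in I$, one goal with label $w_i$ at total cost $i$. If $i\in I\setminus I'$, then
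$$D(s_I,\varphi_i)=i<D(s_{I'},\varphi_i).$$
By Lemma 1 the values $V(s_I)$ are distinct, so $|\mathbb V|\ge2^h-1$. ∎

**Proof of Corollary 1.** Closing a language under unions does not change its height. Indeed, in any ladder a union $\varphi_i$ can be replaced by one of its terms that contains $w_i$.

**(i):** For a ladder with $\varphi_i=\{p_i=1\}$, the matrix $(p_i(w_j))$ is triangular with unit diagonal. The $p_i$ are therefore linearly independent functions in a space of dimension $\sum_{j\le k}\binom Kj$.

**(ii):** The affine case is (i) with $k=1$. In the disjunctive case every task is a union of base tasks and the task $\mathcal L$. The tasks in a ladder are distinct, so the height is at most $K+1$.

For the remaining case we use the classification of Post (1941). Exactly seven composition-closed classes of Boolean functions contain the projections and both constants. With constants included, they are the projections, the essentially unary functions, the disjunctions, the affine functions, the conjunctions, the monotone functions and all functions. The first four are excluded here, so the connectives and the constants together express $\wedge$.

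Restrict to labels whose last two bits are $0$ and $1$. On these, $M_{K-1}$ and $M_K$ act as the constants, so $\mathcal F$ expresses $\bigwedge_{k\in I}M_k$ for every $I\subseteq\{1,\dots,K-2\}$. Pair this task with the label whose first $K-2$ bits indicate $I$. Ordering the sets $I$ by nondecreasing size gives a ladder of length $2^{K-2}$. ∎

**Proof of Proposition 1.** There are $2^K(2^K-1)$ pairs $(\varphi,w)$ with $\varphi$ a nonconstant affine task and $w\in\varphi$. For each pair, some terminal reward $r$ in the library must satisfy
$$r(w)>\max_{w'\notin\varphi}r(w').$$
Otherwise the zero-cost trees with leaf sets $\mathcal L\setminus\varphi$ and $(\mathcal L\setminus\varphi)\cup\{w\}$ have equal values, contrary to Lemma 1. We say that $r$ *serves* the pair.

Fix $r$ and order the labels by nonincreasing reward. If $r$ serves $(\varphi,w)$ and $w$ is in position $j$, then $\varphi$ contains the first $j$ labels, and so $j\le2^{K-1}$. The affine span of these labels has at least $j$ points, so at most $2^K/j$ affine tasks contain them. Hence $r$ serves at most $2^K\sum_{j\le2^{K-1}}1/j\le K2^K$ pairs. ∎

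## C Proofs for Approximate Composition

**Proof of Lemma 2.** Let $n\ge1$ be the largest size of an induced matching, and let $t=K-d$. Among the ordered pairs of labels that agree in exactly $j$ coordinates, let $\alpha_j$ be the fraction that belong to $R$. Then $\alpha_K=1$, and $\alpha_j=0$ for $j<t$. We first show that
$$\sum_{k=0}^{j}\binom jk2^{-j}\alpha_k\;\ge\;\frac{\alpha_j^2}{2n}\qquad(0\le j\le K).\tag{1}$$

Fix a set $J$ of $K-j$ coordinates and a string $u\in\{0,1\}^J$, with bitwise complement $\bar u$. For a string $z$ on the other $j$ coordinates, put $y_z=(u,z)$ and $w_z=(\bar u,z)$. Let $Z=\{z:(y_z,w_z)\in R\}$. Join distinct $z,z'\in Z$ by an edge if $(y_z,w_{z'})\in R$ or $(y_{z'},w_z)\in R$, and let $E$ be the number of edges.

Independent sets of this graph are induced matchings of $R$. Turán's theorem therefore gives $n(|Z|+2E)\ge|Z|^2$, and so
$$\#\{(z,z'):(y_z,w_{z'})\in R\}\;\ge\;|Z|+E\;\ge\;\frac{|Z|^2}{2n}.$$

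Divide by $4^j$ and average over uniformly chosen $J$ and $u$. The mean of $|Z|/2^j$ is $\alpha_j$, so by Jensen's inequality the right side has mean at least $\alpha_j^2/(2n)$.

The left side becomes the probability that $(y_z,w_{z'})\in R$ for independent uniform $z,z'$. The number of agreements in this pair is binomial with parameters $j$ and $1/2$. Given that number, the pair is uniform, since its law is invariant under permuting coordinates and under flipping a coordinate in both labels. This proves (1).

For $\lambda\ge0$, define
$$\Phi(\lambda)=\max_{t\le j\le K}\frac{\alpha_j\,e^{\lambda t}}{\cosh^j\lambda}.$$
For $t\le j\le K$ we have $\cosh^j\lambda\ge2^{-K}e^{\lambda t}$, so $\Phi(\lambda)\le2^K$ for every $\lambda$.

The inequality $\alpha_k\le\Phi(2\lambda)e^{-2\lambda t}\cosh^k(2\lambda)$ holds for all $k$, including $k<t$. Substituting it into (1) gives
$$\frac{\alpha_j^2}{2n}\le\Phi(2\lambda)\,e^{-2\lambda t}\left(\frac{1+\cosh2\lambda}{2}\right)^{j}=\Phi(2\lambda)\left(e^{-\lambda t}\cosh^j\lambda\right)^2.$$
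Maximising over $j$, we obtain
$$\frac{\Phi(2\lambda)}{2n}\ge\left(\frac{\Phi(\lambda)}{2n}\right)^2.$$
If $\Phi(\lambda)>2n$ for some $\lambda$, repeated doubling would make $\Phi$ unbounded. Hence $\Phi\le2n$ everywhere, and the term $j=K$ yields
$$2n\ge\sup_{\lambda\ge0}\frac{e^{\lambda t}}{\cosh^K\lambda}=2^{K(1-H(\delta/2))}.$$
The supremum is attained at $\tanh\lambda=1-\delta$, or in the limit $\lambda\to\infty$ when $\delta=0$. ∎

**Proof of Theorem 2.**

**(i):** We may assume that the algebra has finite size $m$. Let $F_y$ be the set of labels at distance greater than $d$ from $y$, and define
$$R=\{(y,w):F_y\text{ does not mask }w\}.$$
By Lemma 3(i), $R$ contains no pair at distance greater than $d$.

Suppose that $F_y$ masked $y$. Then two zero-cost trees would have equal values, one containing a goal labelled $y$ and the other containing only labels in $F_y$. This contradicts Lemma 1 for the task $\{y\}$. So $R$ contains every pair $(y,y)$.

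Lemma 2 now gives an induced matching $(y_1,w_1),\dots,(y_n,w_n)$ with $n\ge\Lambda(K,d)/2$. Its labels $w_i$ are necessarily distinct. If $n>m+1$, then by Lemma 3(iii) some $w_i$ is masked by the other $w_j$. Each of those is masked by $F_{y_i}$, because $(y_i,w_j)\notin R$. By Lemma 3(ii), $F_{y_i}$ masks $w_i$, which contradicts $(y_i,w_i)\in R$. Hence $m\ge n-1$.

**(ii):** Let $k=\lfloor d/2\rfloor$, and draw $n=\lceil K2^K/\binom Kk\rceil$ centres independently and uniformly from $\mathcal L$. The probability that some label is farther than $k$ from every centre is at most $2^Ke^{-K}<1$. So $\mathcal L$ has a partition into at most $n$ cells of diameter at most $d$.

Store the optimal value function of each cell, truncated at $C$. Given $\varphi$, let $\varphi^+$ be the union of the cells that meet it. The least of their costs is the optimal cost of $\varphi^+$, so the greedy agent reaches $\varphi^+$ at cost $D(s,\varphi^+)\le D(s,\varphi)$. Every label in $\varphi^+$ is within distance $d$ of $\varphi$.

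It remains to bound $n$. We have $\binom Kk\ge2^{KH(k/K)}/(K+1)$, and concavity of $H$ gives
$$KH(\delta/2)-KH(k/K)\le KH\!\left(\tfrac1{2K}\right)\le\tfrac12\log(2eK).$$
Therefore $n\le2K(K+1)\sqrt{2eK}\,\Lambda(K,d)\le10K^3\Lambda(K,d)$. ∎

The hard environments in (i) depend only on $(\mathbb V,\oplus,\iota)$. Up to isomorphism there are finitely many such triples below the size bound, so one disjoint union defeats them all. Choosing the algebra after seeing the environment therefore does not help.

## D Proofs for Arbitrary Function Approximation

### D.1 Reversing a Label

Fix an integer $N$ and let $T=2N-1$. A *wire* is a pair $(b,p)\in\mathcal W=\{0,1\}\times\{1,\dots,N\}$, with *bit* $b$ and *position* $p$. For $1\le i\le T$, let $\sigma_i$ be the involution of $\mathcal W$ that exchanges $(1,p)$ with $(0,q)$ whenever $p+q=i+1$, and fixes all other wires.

**Lemma 4.** *Start a token on the wire $(b,p_0)$. For $i=1,\dots,T$ in turn, apply $\sigma_i$ with probability $1/2$, independently. The token ends on a wire with bit $b$ with probability at most $\exp(-p_0^2/(4N))$.*

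*Proof.* By symmetry, take $b=1$. The token is first affected at step $p_0$, where it belongs to the exchanged pair with $(p,q)=(p_0,1)$.

From the pair $(p,q)$ it leaves on $(1,p)$ or $(0,q)$ with equal probability, independently of the past. In the first case its next pair is $(p,q+1)$, and in the second it is $(p+1,q)$. Once an index exceeds $N$, the token is never moved again.

It thus ends with bit $1$ exactly when $N$ moves of the first kind occur before $N-p_0+1$ of the second. This has the probability of at least $N$ heads in $2N-p_0$ fair tosses. By Hoeffding's inequality, that probability is at most
$$\exp\left(-\frac{2(p_0/2)^2}{2N-p_0}\right)\le\exp\left(-\frac{p_0^2}{4N}\right).\qquad∎$$

### D.2 Proof of Theorem 3

**Parameters.** Let $\beta=(1-\delta)/3$. Choose $N$ so large that $\eta=2N\exp(-\beta^2N/4)$ satisfies $\eta^\beta\le1/8$. Put
$$\kappa=3^{-(T+1)},\qquad\varepsilon=\kappa/2,\qquad m=2^{\lfloor\kappa K\rfloor}.$$
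For large $K$ we have $m\ge2^{\varepsilon K}$, so we may assume that the controller has capacity $m$. Define powers of two by
$$\Pi_1=1,\qquad A_i=m^2\Pi_i,\qquad B_i=mA_i^2,\qquad \Pi_{i+1}=\Pi_iB_i.$$
Since $\Pi_{i+1}=m^5\Pi_i^3$, we have $\log\Pi_{T+1}=\frac52(3^T-1)\log m\le K$. Let $E_i$ be a vector space over $\mathbb F_2$ with $B_i$ elements.

**Codes.** We choose linear maps $G_i:E_i\to\mathbb F_2^K$. A tuple $e=(e_1,\dots,e_T)$ with $e_i\in E_i$ and a coordinate $k$ determine a permutation of the wires: for $i=1,\dots,T$ in turn, apply $\sigma_i$ if $(G_ie_i)_k=1$. Call $k$ *resistant for $e$* if this permutation preserves the bit of some wire whose initial position exceeds $\beta N$.

Choose the $G_i$ independently and uniformly, and fix $e$ with every $e_i\ne0$. The bits $(G_ie_i)_k$ are then independent and fair. By Lemma 4 and a union bound over wires, each coordinate is resistant with probability at most $\eta$, independently of the others. So at least $\beta K$ coordinates are resistant with probability at most $2^K\eta^{\beta K}\le4^{-K}$.

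There are at most $\Pi_{T+1}\le2^K$ tuples. We can therefore fix the $G_i$ so that
$$\text{if every }e_i\ne0,\text{ then fewer than }\beta K\text{ coordinates are resistant for }e.\tag{2}$$

**The environment.** A *line* is an element of
$$X=\mathcal W^K\times E_1\times\dots\times E_T.$$
Its label $\ell(x)$ consists of the bits of its $K$ wires. An element $e_i\in E_i$ acts on a line by applying $\sigma_i$ to each wire $k$ with $(G_ie_i)_k=1$, and adding $e_i$ to the $E_i$ component. This is a free group action, so its orbits have size $B_i$. We call them the *stations of level $i$*. Fix one *default* line in each station.

Each line $x$ will be assigned a *door* $z_i(x)\in\{1,\dots,A_i\}$ at level $i$. On entering a station of level $i$, the agent first selects a door $j$ by $\log A_i$ binary actions. It then names a line $x$ of the station by $\log B_i$ binary actions. It leaves on $x$ if $z_i(x)=j$, and on the default line otherwise.

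Leaving level $i<T$ on a line takes the agent to the station of level $i+1$ that contains that line. Leaving level $T$ takes it to a goal with the label of that line.

A non-goal state consists of a level, a station and the actions taken so far within that station. In particular, the states do not depend on the doors $z_i$. Every action costs 1, and an episode has at most $2\log\Pi_{T+1}\le2K$ steps. From the level-1 station of any line $x_0$, the task $\{\ell(x_0)\}$ is feasible, since the agent can leave every level on $x_0$.

**Choosing the doors.** Consider a station $O$ of level $i$. Fix a tuple $e=(e_1,\dots,e_{i-1})$, a mode $\mu$, and the table entries at the $A_i-1$ states where the door of $O$ is selected.

For $x\in O$, let $x^e$ be the unique line that is carried to $x$ by applying $e_1,\dots,e_{i-1}$ in turn. Let $f^{e,\mu}_x(j)$ be the probability that the controller selects door $j$ when it enters $O$ in mode $\mu$ with the task $\{\ell(x^e)\}$. Given what we have fixed, these probabilities do not depend on the assignment of doors.

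Draw the doors $z_i(x)$ for $x\in O$ independently and uniformly. Then $\sum_{x\in O}f^{e,\mu}_x(z_i(x))$ is a sum of independent variables in $[0,1]$, with mean $B_i/A_i=mA_i$. By the Chernoff bound, it exceeds six times its mean with probability at most $2^{-6mA_i}$.

There are at most $\Pi_i\,m\,2^{mA_i}\le2^{2mA_i}$ choices of $e$, $\mu$ and the table entries. We can therefore fix the doors of every station so that, for all $e$, all $\mu$ and all tables,
$$\frac1{B_i}\sum_{x\in O}f^{e,\mu}_x(z_i(x))\le\frac6{A_i}.\tag{3}$$
This completes the environment.

**The controller changes line at every level.** Now fix any table. For $x_0\in X$, run the controller on the task $\{\ell(x_0)\}$ from the level-1 station of $x_0$. Let $x_i$ be the line on which it leaves level $i$. Then $x_i=e_i\cdot x_{i-1}$ for a unique $e_i\in E_i$. Let $\psi(x_0)$ be the probability that some $e_i$ is zero.

If $e_i=0$, then either $x_{i-1}$ is a default line at level $i$, or the controller selected the door $z_i(x_{i-1})$. Summing over levels, earlier moves and entry modes gives
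$$\psi(x_0)\le\sum_{i=1}^T\ \sum_{e\in E_1\times\dots\times E_{i-1}}\Big(\mathbf 1[x\text{ is a default at level }i]+\sum_\mu f^{e,\mu}_x(z_i(x))\Big),$$
where $x$ denotes the image of $x_0$ under $e$.

For each fixed $e$, the map $x_0\mapsto x$ is a bijection of $X$. Averaging over uniform $x_0$ and using (3), we get
$$\mathbb E\,\psi(x_0)\le\sum_{i=1}^T\Pi_i\left(\frac1{B_i}+\frac{6m}{A_i}\right)\le\frac{7T}m.$$

**The final label is far from the task.** A uniform line has, in expectation, at most $\beta K$ wires with position at most $\beta N$. By Markov's inequality, at least half of all lines have at most $2\beta K$ such wires. Among those lines there is an $x_0$ with $\psi(x_0)\le14T/m$.

Start from this $x_0$, and suppose that every $e_i$ is nonzero. The labels $\ell(x_T)$ and $\ell(x_0)$ can agree only in a resistant coordinate, or in one whose initial position is at most $\beta N$. By (2), they agree in fewer than $3\beta K=(1-\delta)K$ coordinates, so their distance exceeds $\delta K$.

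The controller therefore succeeds with probability at most $14T/m$, which is at most $2^{-\varepsilon K}$ for large $K$. ∎

### D.3 Proof of Proposition 2

At each state, scan the reachable goals in order of nondecreasing cost. Keep a goal if its label is farther than $\delta K$ from every label kept so far, and store a cheapest action sequence leading to it.

A cheapest goal satisfying $\varphi$ is either kept or lies within $\delta K$ of a goal kept earlier. The first stored sequence whose label is within $\delta K$ of $\varphi$ therefore costs at most $D(s,\varphi)$.

Suppose that $n$ labels are kept. Each coordinate separates at most $n^2/4$ pairs of them, so
$$\binom n2\delta K\le\frac{Kn^2}4,$$
which gives $n\le2\delta/(2\delta-1)$. Finally, the pairwise distances of any three labels sum to at most $2K$. Hence $n\le2$ when $\delta\ge2/3$. ∎
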